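# The Order of Boolean Probability Bounds Needed in Logconcave Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint with $r$ inequalities can be approximated by linear programming bounds that use only the probabilities of at most $m$ inequalities at a time. For arbitrary events $m$ must be of order $\sqrt r$. We show that for logconcave distributions $r$ can be replaced by $\Lambda$, the largest row sum of the squared correlations. At every reliability level $p\ge1/2$, the Boolean lower bound of order $C(\delta)\sqrt\Lambda$ loses no more than a shift of the thresholds by $\delta$ standard deviations. The rate $\sqrt\Lambda$ is best possible, and the shift cannot be omitted. The proof uses the recently proved Kannan–Lovász–Simonovits inequality. For normal distributions no shift is needed: a violation probability of at most $1/2$ is determined to relative error $\varepsilon$ at order $\sqrt\Lambda\,\mathrm{polylog}(\lambda/\varepsilon)$, where $\lambda$ is the largest eigenvalue of the correlation matrix. Without a restriction on the correlations, even the complete marginal distributions of order $(\log r)^c$, for some $c>0$, can fail to determine a normal probability.

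## 1 Introduction

We consider the probabilistic constrained problem

$$\begin{gathered}\min c^Tx\\ \text{subject to}\\ P(Tx\ge\xi)\ge p\\ Ax=b,\quad x\ge0,\end{gathered}\tag{1.1}$$

where $\xi$ has $r$ components. We standardize them to mean 0 and variance 1, and denote their correlation matrix, which may be singular, by $R$. Let $F(z)=P(\xi\le z)$ and $Q(z)=1-F(z)$. If $\xi$ has a logconcave distribution, then (1.1) is a convex problem (Prékopa (1995)), but $F$ is hard to evaluate when $r$ is large.

Prékopa (1998) proposed replacing $F(z)$ by the best lower or upper bound, $L_m(z)$ or $U_m(z)$, that follows from the probabilities $F_I(z_I)=P(\xi_i\le z_i,\ i\in I)$ with $|I|\le m$. These bounds go back to Boole and to Hailperin (1965). The bounds of Hunter (1976) and of Bukszár and Prékopa (2001) come from dual feasible solutions of orders two and three. The proposal rests on the numerical observation that a small $m$ is often enough. We ask how large $m$ has to be.

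For arbitrary events the answer is of order $\sqrt r$ (Linial and Nisan (1990); see also Kahn, Linial and Samorodnitsky (1996)). For independent events the order depends only on the accuracy (Even et al. (1998)). Barvinok (2025) approximates the probability from intersections of logarithmic order, for rare events with a sparse dependency graph. Kaski, Mannila and Mohapatra (2026) survey the subject and prove that computing the sharp bounds is NP-hard. We know of no earlier estimate of the order for general logconcave vectors that improves on $\sqrt r$. Such vectors need not have any independent components.

For $q\ge1$ put

$$\Lambda_q=\max_i\sum_{j=1}^r|R_{ij}|^q,\qquad \lambda=\lambda_{\max}(R).\tag{1.2}$$

Then $1\le\Lambda_q\le r$ and $\Lambda_2\le\lambda\le r$. Let $\mathbf 1$ be the vector of ones. Our main result, Theorem 3.1, states that for every logconcave $\xi$ and $0<\delta\le1$,

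$$F(z-\delta\mathbf 1)\le L_m(z)\le F(z)\quad\text{if}\quad F(z-\delta\mathbf 1)\ge\tfrac12,\quad m\ge C(q,\delta)\sqrt{\Lambda_q}.\tag{1.3}$$

For example, if the correlations decay like any fixed negative power of $|i-j|$, then one order serves all $r$ and all $p\ge1/2$.

Section 4 gives a relative error bound, without a shift, for normal distributions with $F(z)\ge1/2$. Section 5 applies the results to (1.1). Section 6 proves that the rate is sharp. It also shows that some dependence on the correlations is unavoidable for any bound that uses only low-dimensional marginals.

Our constants are large. The results describe how the order grows, and do not assert that $m=3$ is enough in a given application. Throughout, $C$ denotes a positive absolute constant and $C_q$ one that depends only on $q$. Their values may change from line to line.

## 2 Bounding Schemes and Dual Feasible Solutions

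Fix $z$. Let $N=\{1,\dots,r\}$ and $a_i=1\{\xi_i>z_i\}$. Let $S=\{i:a_i=1\}$ be the set of violated inequalities, and let $\nu=|S|$. The numbers $L_m(z)$ and $U_m(z)$ are the optimum values of the Boolean problems

$$\begin{gathered}\min\ (\max)\quad v_\emptyset\\ \text{subject to}\\ \sum_{J\subset N\setminus I}v_J=F_I(z_I),\quad I\subset N,\ |I|\le m\\ v_J\ge0,\quad J\subset N.\end{gathered}\tag{2.1}$$

Here $v_J$ stands for the probability that $S=J$. Adding the equations with the same $|I|$ gives the binomial moment problems. We denote their optimum values by $L_m^{aggr}(z)$ and $U_m^{aggr}(z)$.

A polynomial of degree at most $m$ in $a\in\{0,1\}^r$ is a linear combination of the products $\prod_{i\in I}(1-a_i)$ with $|I|\le m$. It therefore has the same expectation under every feasible solution of (2.1). For polynomials $f_-,f_+$ of degree at most $m$ it follows that

$$f_-\le1\{a=0\}\le f_+\quad\text{implies}\quad \mathbb Ef_-\le L_m\le F\le U_m\le\mathbb Ef_+.\tag{2.2}$$

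If $f_\pm$ are polynomials of degree at most $m$ in $\nu$, then the same holds for the aggregated bounds.

We call a polynomial $W(a)$ a *counter* if $W(0)=0$ and $W\ge1$ elsewhere on $\{0,1\}^r$. The simplest counter is $\nu$. For any counter and any univariate polynomial $\chi$ with $\chi(0)=1$,

$$(1-W)\chi(W)^2\le1\{a=0\}\le\chi(W)^2.\tag{2.3}$$

Squares are used in a similar way by Bazzi (2009) and Razborov (2009). We first choose $\chi$.

**Lemma 2.1** *Let $k\ge1$ be an integer and let $\theta_1,\dots,\theta_n>0$ have sum at least $e$. There is a polynomial $\chi$ of degree at most $k(n-1)/2$, with $\chi(0)=1$, such that for every counter $W$*

$$W\chi(W)^2\le\Gamma:=e^{-2k}\,1\{W>0\}\prod_{j=1}^n(1+\theta_j^2W)^k.\tag{2.4}$$

*If $m\ge kn\deg W$, then $U_m-L_m\le\mathbb E\Gamma$. For $W=\nu$ this also holds for the aggregated bounds.*

**Proof:** Define $\chi_1$ by

$$\operatorname{Im}\prod_j(1+\mathrm i\theta_js)=\Big(\sum_j\theta_j\Big)s\,\chi_1(s^2).$$

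Then $\chi_1(0)=1$, $\deg\chi_1\le(n-1)/2$, and $e^2x\chi_1(x)^2\le\prod_j(1+\theta_j^2x)$ for $x\ge0$. Take $\chi=\chi_1^k$ and use (2.2) and (2.3). □

The counter $\nu$ becomes large when many correlated inequalities are violated together. The next lemma gives a counter to which such a group contributes only a bounded amount. Its weights are a weighted version of those in the Caro–Wei bound (see Alon and Spencer (2016)), and its use of Chebyshev polynomials follows Linial and Nisan (1990).

**Lemma 2.2** *Let $K$ be a symmetric matrix with entries in $[0,1]$, unit diagonal and row sums at most $M$. Put*

$$D_i=\sum_jK_{ij}a_j,\qquad V=\sum_{i\in S}\frac1{D_i}.$$

*There is a counter $W$ of degree at most $2\sqrt M$ with $V\le W\le2V$.*

**Proof:** If $M=1$, take $W=\nu$. Otherwise let $d=\lceil\sqrt M\rceil$, and let $h(x)$ be the Chebyshev polynomial of degree $d$ evaluated at $(M+1-2x)/(M-1)$. Then $|h|\le1$ on $[1,M]$ and $h(0)\ge1+2d^2/(M-1)\ge3$. The polynomial

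$$g(x)=\frac3{2x}\Big(1-\frac{h(x)}{h(0)}\Big)$$

has degree $d-1$ and satisfies $1\le xg(x)\le2$ on $[1,M]$. Take $W=\sum_ia_ig(D_i)$. For $i\in S$ we have $1\le D_i\le\min(M,\nu)$. Hence $V\le W\le2V$, and $V\ge1$ whenever $S\ne\emptyset$. □

Write $\xi=B\eta$, where $BB^T=R$ and $\eta$ has mean zero, identity covariance matrix and dimension equal to the rank of $R$. The rows of $B$ are unit vectors. For $\delta>0$ with $F(z-\delta\mathbf 1)>0$, define

$$\mathcal K=\{y:By\le z-\delta\mathbf 1\},\qquad X=\operatorname{dist}(\eta,\mathcal K),\qquad u=X/\delta.\tag{2.5}$$

The following lemma is the main step. It gives a counter of low degree that is controlled by this one Euclidean distance.

**Lemma 2.3** *For all $q,s\ge1$ there is a counter $W$ of degree at most $2(2s)^{q-1}\sqrt{\Lambda_q}$, depending only on $R,q,s$, such that*

$$W\le4u^2\ \text{ if }u\le s,\qquad W\le4u^{2q}\ \text{ if }u>s.\tag{2.6}$$

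**Proof:** Let $\rho=1/(2s^2)$ and apply Lemma 2.2 to

$$K_{ij}=|R_{ij}|\min(1,|R_{ij}|/\rho)^{q-1}.$$

The row sums are at most $\rho^{1-q}\Lambda_q$, which gives the degree bound.

Suppose that $S\ne\emptyset$. Put $w_i=1/D_i$ on $S$ and $w_i=0$ elsewhere. From $2w_iw_j\le w_i^2+w_j^2$ we get

$$\sum_{i,j\in S}K_{ij}w_iw_j\le\sum_{i\in S}w_i^2D_i=V.$$

Jensen's inequality, with the probability weights $w_iw_j/V^2$, then gives $\sum K_{ij}^{1/q}w_iw_j\le V^{2-1/q}$. Since $|R_{ij}|\le K_{ij}+\rho^{1-1/q}K_{ij}^{1/q}$, we obtain

$$|B^Tw|^2=w^TRw\le V\big(1+(\rho V)^{1-1/q}\big).$$

Let $y$ be the point of $\mathcal K$ nearest to $\eta$. The components of $B(\eta-y)$ with index in $S$ exceed $\delta$. Thus $\delta V\le w^TB(\eta-y)\le|B^Tw|X$, and so

$$V\le u^2\big(1+(\rho V)^{1-1/q}\big).$$

If $\rho V\le1$, then $V\le2u^2$. If $\rho V>1$, then $1<(\rho V)^{1/q}\le2\rho u^2=(u/s)^2$. In that case $u>s$ and $V\le2s^2(u/s)^{2q}\le2u^{2q}$. As $W\le2V$, (2.6) follows. □

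## 3 The Accuracy of the Bounds for Logconcave Distributions

We use the following result. There is an absolute constant $C_0\ge1$ such that every logconcave $\eta$ with mean zero and identity covariance matrix satisfies

$$\operatorname{Var}f(\eta)\le C_0\,\mathbb E|\nabla f(\eta)|^2\tag{3.1}$$

for all Lipschitz functions $f$. This was conjectured by Kannan, Lovász and Simonovits. It is proved in the preprints of Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026). The latter gives $C_0=25$ and also describes the concurrent work of Song and Zhang. In this section logconcavity is used only through (3.1) and the existence of a density for $\eta$. Sections 4 and 6 do not use (3.1).

**Theorem 3.1** *Let $\xi$ be logconcave, $q\ge1$ and $0<\delta,\varepsilon\le1$. Suppose that $F(z-\delta\mathbf 1)\ge1/2$.*

*(a) If $m\ge(2/\varepsilon)^{C_q/\delta}\sqrt{\Lambda_q}$, then*

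$$U_m(z)-L_m(z)\le\varepsilon\,Q(z-\delta\mathbf 1).\tag{3.2}$$

*(b) If $m\ge(2/\delta)^{C_q/\delta}\sqrt{\Lambda_q}$, then $F(z-\delta\mathbf 1)\le L_m(z)\le F(z)$.*

*(c) If $m\ge(2/\varepsilon)^{C\sqrt\lambda/\delta}$, then (3.2) holds for the aggregated bounds.*

**Proof:** The proof has three steps. Let $\gamma=(2C_0)^{-1/2}$, $\beta=\gamma\delta$ and $Q'=Q(z-\delta\mathbf 1)=P(X>0)$.

(1) We estimate $X$ by the standard concentration argument. If $f$ vanishes on $\mathcal K$, then $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$. Hence (3.1) gives $\gamma\|f\|_2\le\|\nabla f\|_2$.

Take $f=e^{\gamma\min(X,t)/2}-1$ and $Y=(1+f)1\{X>0\}$. Then $|\nabla f|\le\gamma Y/2$ almost surely, so

$$\|Y\|_2\le\sqrt{Q'}+\|f\|_2\le\sqrt{Q'}+\tfrac12\|Y\|_2.$$

Letting $t\to\infty$, we get

$$\mathbb E[e^{\beta u};\,X>0]\le4Q'.\tag{3.3}$$

Next take $f=\min(X,\delta)$. Since $S\ne\emptyset$ implies $X>\delta$, we get

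$$\beta^2Q(z)\le P(0<X\le\delta)\le Q'-Q(z).\tag{3.4}$$

(2) In Lemmas 2.1 and 2.3 choose

$$k=\Big\lceil\tfrac12\log\tfrac4\varepsilon\Big\rceil,\quad n=\big\lceil e^{2\pi ek/\beta}\big\rceil,\quad\theta_j=\frac\beta{2\pi kj},\quad s=\Big(\frac{2qkn}\beta\Big)^2.$$

Then $\sum_j\theta_j\ge\beta\log n/(2\pi k)\ge e$. Euler's product gives

$$\prod_{j\ge1}\Big(1+\frac{x^2}{j^2}\Big)=\frac{\sinh\pi x}{\pi x}\le e^{\pi x},\qquad x>0.$$

For $u\le s$, (2.6) therefore yields

$$\prod_j(1+\theta_j^2W)^k\le e^{\beta\sqrt W/2}\le e^{\beta u}.$$

For $u>s$ we use $\theta_j\le1/2$ and $\log(1+u)\le\sqrt u$:

$$\prod_j(1+\theta_j^2W)^k\le(1+u)^{2qkn}\le e^{2qkn\sqrt u}\le e^{\beta u}.$$

Since $W>0$ implies $X>0$, (3.3) gives $\mathbb E\Gamma\le4e^{-2k}Q'\le\varepsilon Q'$. The order required in Lemma 2.1 is at most

$$2kn(2s)^{q-1}\sqrt{\Lambda_q}\le(2/\varepsilon)^{C_q/\delta}\sqrt{\Lambda_q}.$$

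This proves (a).

(3) Apply (a) with $\varepsilon=\beta^2/(1+\beta^2)$. By (3.4), $1-L_m(z)\le Q(z)+\varepsilon Q'\le Q'$, which is (b).

For (c), let $y$ again be the point of $\mathcal K$ nearest to $\eta$. Then $\delta^2\nu\le|B(\eta-y)|^2\le\lambda X^2$. Take $W=\nu$, $\theta_j=\beta/(\pi kj\sqrt\lambda)$ and $n=\lceil\exp(\pi ek\sqrt\lambda/\beta)\rceil$. Euler's product bounds the product in (2.4) by $e^{\beta u}$ for all $u$, and (3.3) applies. □

The polynomials in this proof depend only on $R,q,\delta,\varepsilon$. Thus a single linear combination of the $F_I$ serves all thresholds and all logconcave distributions with correlation matrix $R$. It can be evaluated without solving (2.1).

The factor $e^{\beta\sqrt W/2}$ is the one in Hardy's condition for the determinacy of the Stieltjes moment problem. Tails of the corresponding type are known for order statistics of isotropic logconcave vectors (Latała (2011)).

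## 4 The Accuracy of the Bounds for the Normal Distribution

**Theorem 4.1** *Let $\xi$ be normal, $0<\varepsilon\le1$ and $F(z)\ge1/2$.*

*(a) If $m\ge C\sqrt{\Lambda_2}\,\log^C(3\lambda/\varepsilon)$, then $U_m(z)-L_m(z)\le\varepsilon Q(z)$.*

*(b) If $m\ge C\lambda\log^2(3/\varepsilon)$, then the same holds for the aggregated bounds.*

**Proof:** Write $F=F(z)$ and $Q=Q(z)$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\pi_i=\bar\Phi(z_i)$. Let $k=\lceil\frac12\log(C/\varepsilon)\rceil$ with $C$ sufficiently large. The proof has five steps.

(1) *Moments of $\nu$.* The Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015) states that

$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^\lambda\big)^{1/\lambda}$$

for nonnegative measurable $f_i$. The choice $f_i=1-a_i$ gives the first estimate below. The choice $f_i=e^{a_i/\lambda}$ then gives $\mathbb Ee^{\nu/\lambda}\le F^{-2}$, and hence the second:

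$$\sum_i\pi_i\le\lambda\log\frac1F\le2\lambda Q,\qquad\mathbb E[e^{\nu/\lambda};\,\nu>0]\le F^{-2}-F\le7Q.\tag{4.1}$$

Part (b) follows from Lemma 2.1 with $W=\nu$, $n=\lceil e^2k\lambda\rceil$ and $\theta_j=e/n$.

(2) *Splitting the inequalities.* For a number $t\ge1$, fixed in step (5), let $N_0=\{i:z_i\le t\}$ and $N_1=N\setminus N_0$. For each group $N_l$ we shall choose a counter $W_l$, and apply Lemma 2.1 with $n=n_l$ and all $\theta_j=e/n_l$. This gives $\chi_l$ and $\Gamma_l$. For an empty group put $W_l=0$.

Inequality (2.3) remains true with $W_0+W_1$ in place of $W$ and $\chi_0(W_0)\chi_1(W_1)$ in place of $\chi(W)$. Also $\chi_l(W_l)^2\le1+\Gamma_l$. Therefore

$$U_m-L_m\le\mathbb E[\Gamma_0+\Gamma_1+2\Gamma_0\Gamma_1]\quad\text{for}\quad m\ge k(n_0\deg W_0+n_1\deg W_1).\tag{4.2}$$

Since $P(\Gamma_l>0)\le Q$, by the Cauchy–Schwarz inequality it suffices to prove

$$\mathbb E\Gamma_l^2\le Ce^{-4k}Q,\qquad l=0,1.\tag{4.3}$$

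(3) *The low thresholds.* Let $\delta=1/(3t+3)$ and define $X,u$ by (2.5) for the subvector indexed by $N_0$. We first bound $P(X>0)$ by an anti-concentration argument of the kind used by Chernozhukov, Chetverikov and Kato (2015).

Let $i^*$ be the first index maximizing $\xi_i-z_i$ on $N_0$. Condition on $(\xi_j-R_{ij}\xi_i)_j$, which is independent of $\xi_i$. Since $R_{ij}\le1$, the event $i^*=i$ is then an upper half-line in $\xi_i$, possibly empty or the whole line. On $(-\infty,t]$ we have $\varphi/\bar\Phi\le t+1$. Hence

$$P(i^*=i,\ \xi_i>z_i-\delta)\le e^{1/3}P(i^*=i,\ \xi_i>z_i).$$

Summing over $i$ gives $P(X>0)\le e^{1/3}Q<\bar\Phi(-1)$.

Write $P(X>0)=\bar\Phi(x_0)$, so that $x_0\ge-1$. The Gaussian isoperimetric inequality gives

$$P(X>x)\le\bar\Phi(x_0+x)\le e^{x-x^2/2}\,\bar\Phi(x_0),\qquad x\ge0.$$

Consequently $\mathbb E[e^{X^2/4};\,X>0]\le CQ$.

Let $n_0=\lceil32e^2k/\delta^2\rceil$, and take $W_0$ from Lemma 2.3 with $q=2$ and $s=32kn_0/\delta^2$. The quantity $(1+e^2W_0/n_0^2)^{2kn_0}$ is at most $\exp(8e^2ku^2/n_0)$ for $u\le s$, and at most $\exp(8kn_0u)$ for $u>s$. In both cases it is at most $e^{X^2/4}$. This proves (4.3) for $l=0$.

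(4) *The high thresholds.* Join distinct $i,j\in N_1$ by an edge if $|R_{ij}|\ge1/2$. Closed neighborhoods in this graph have at most $\Delta=4\Lambda_2\le4\lambda$ elements. Let $S_1=S\cap N_1$, and let $\alpha$ be the largest size of an independent subset of $S_1$. We estimate the tail of $\alpha$ by the normal comparison method of Berman (1964).

For distinct nonadjacent $i,j\in N_1$ put

$$\omega_{ij}=|R_{ij}|\exp\Big(-\frac{z_i^2+z_j^2}{2(1+|R_{ij}|)}\Big).$$

Let $I,J\subset N_1$ be disjoint, with no edges between them. Any two $\{0,1\}$-valued functions $f(a_I)$ and $g(a_J)$ satisfy

$$|\operatorname{Cov}(f,g)|\le\sum_{i\in I,\,j\in J}\omega_{ij}.\tag{4.4}$$

To see this, extend $f,g$ multilinearly and replace each $a_i$ by a smooth increasing approximation $\sigma(\xi_i-z_i)$ with values in $[0,1]$. Multiply the covariances between the two blocks by $\tau\in[0,1]$. The derivative of $\mathbb E[fg]$ in $\tau$ is $\sum R_{ij}\mathbb E[\partial_if\,\partial_jg]$, where $|\partial_if|\le\sigma'(\xi_i-z_i)$, and likewise for $g$. In the limit each term is bounded by $|R_{ij}|$ times the bivariate normal density at $(z_i,z_j)$ with correlation $\tau R_{ij}$. This is at most $\omega_{ij}$.

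Let $\Omega$ be the sum of all the $\omega_{ij}$. To bound it, suppose that $z_i\le z_j$, and recall that $e^{-x^2/2}\le Cx\bar\Phi(x)$ for $x\ge1$. If $|R_{ij}|\le e^{-z_j^2/24}$, then $|R_{ij}|z_j^2\le C$ and

$$\omega_{ij}\le Cz_j^2e^{-z_j^2/24}\pi_i\pi_j\le Ce^{-t^2/30}\pi_i\pi_j.$$

Otherwise, using $|R_{ij}|<1/2$,

$$\omega_{ij}\le R_{ij}^2\,e^{z_j^2/24}e^{-z_i^2/2-z_j^2/6}\le Ce^{-t^2/30}R_{ij}^2\pi_i.$$

By (4.1), $\Omega\le C\lambda^2e^{-t^2/30}Q$.

Let $H$ be the event that $S_1$ contains two vertices at graph distance exactly two. For such a pair, with $z_i\le z_j$, the variance of $\xi_i+\xi_j$ is at most 3. Both inequalities are therefore violated with probability at most $\bar\Phi(2z_i/\sqrt3)\le e^{-t^2/6}\pi_i$. Thus $P(H)\le2\Delta^2\lambda e^{-t^2/6}Q$, and

$$\Delta^2P(H)+\Delta\Omega\le\zeta Q,\qquad\zeta=C\lambda^5e^{-t^2/30}.\tag{4.5}$$

Our choice of $t$ will ensure that $\zeta\le1$.

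Let $E_i$ be the event that $i\in S_1$ and no neighbor $j<i$ lies in $S_1$. Put $\mu=\sum_iP(E_i)$. Define $\alpha_i$ like $\alpha$, using only the vertices at distance at least three from $i$. For any events $G_i$ determined by $\alpha_i$, (4.4) gives

$$\sum_i|P(E_i\cap G_i)-P(E_i)P(G_i)|\le\Delta\Omega.\tag{4.6}$$

Outside $H$, the set $S_1$ is a union of $\alpha$ cliques at mutual distance at least three. Exactly $\alpha$ of the events $E_i$ then occur, and $\alpha_i=\alpha-1$ for each $i\in S_1$.

First take $G_i=\{\alpha_i=0\}$, which has probability at least $1/2$. At most $\Delta^2$ of the events $E_i\cap G_i$ can occur together. Outside $H$ at most one occurs, and none does if $S=\emptyset$. By (4.5) and (4.6), $\mu/2\le Q+\zeta Q$, so $\mu\le2$.

Next take $G_i=\{\alpha_i\ge j-1\}$. Then

$$jP(\{\alpha\ge j\}\setminus H)\le\sum_iP(E_i\cap G_i)\le2P(\alpha\ge j-1)+\Delta\Omega.$$

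Hence $P(\alpha\ge j)\le\frac2jP(\alpha\ge j-1)+\zeta Q$ for $j\ge2$. Starting from $P(\alpha\ge1)\le Q$, induction gives

$$P(\alpha\ge j)\le\Big(\frac{2^{j-1}}{j!}+3\zeta\Big)Q.\tag{4.7}$$

(5) *The choice of $W_1$ and $t$.* Apply Lemma 2.2 to the sum of the identity and the adjacency matrix. This gives a counter $W_1$ of degree at most $4\sqrt{\Lambda_2}$. The Caro–Wei bound says that $V\le\alpha$, so $W_1\le2\alpha$. With $n_1=\lceil4e^2k\rceil$ and $d=2kn_1$ we have

$$e^{4k}\Gamma_1^2\le1\{\alpha>0\}\min\big(e^\alpha,(1+\nu)^d\big).$$

Let $j_0=\lceil d\log(2d\lambda)\rceil$ and $t=C\sqrt{j_0}$, with $C$ so large that $\zeta\le e^{-2j_0}$. By (4.7), $P(\alpha\ge j)\le Ce^{-2j}Q$ for $1\le j\le j_0$. Thus $\mathbb E[e^\alpha;\,1\le\alpha\le j_0]\le CQ$.

For the remaining range use $(1+\nu)^{2d}\le(2d\lambda)^{2d}e^{\nu/\lambda}$. The Cauchy–Schwarz inequality and (4.1) give

$$\mathbb E[(1+\nu)^d;\,\alpha>j_0]\le C(2d\lambda)^de^{-j_0}Q\le CQ.$$

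This proves (4.3) for $l=1$. The order in (4.2) is at most $\sqrt{\Lambda_2}$ times a fixed polynomial in $k$ and $t$, which proves (a). □

## 5 The Approximate Stochastic Programming Problems

Replacing the probabilistic constraint in (1.1) by $L_m(Tx)\ge p$ gives a restriction of that problem. Replacing it by $U_m(Tx)\ge p$ gives a relaxation. We make no claim about the convexity of these problems, but we can bound their errors.

**Corollary 5.1** *Let $\xi$ be logconcave and $p\ge1/2$. Let $x_{opt}$ solve (1.1), and let $\hat x$ be a feasible solution with $F(T\hat x-\mathbf 1)\ge p$. If $\delta$ and $m$ are as in Theorem 3.1(b), then the optimum value of the restriction lies between $c^Tx_{opt}$ and $c^Tx_{opt}+\delta\,c^T(\hat x-x_{opt})$.*

**Proof:** Put $x=(1-\delta)x_{opt}+\delta\hat x$. The logconcavity of $F$ gives $F(Tx-\delta\mathbf 1)\ge p$. By Theorem 3.1(b), $L_m(Tx)\ge p$. □

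**Corollary 5.2** *Let $\xi$ be normal, $7/8\le p<1$ and $0<\varepsilon\le1/2$. If $m$ is as in Theorem 4.1(a), then*

$$\Big\{Q\le\frac{1-p}{1+\varepsilon}\Big\}\subset\{L_m\ge p\}\subset\{F\ge p\}\subset\{U_m\ge p\}\subset\Big\{Q\le\frac{1-p}{1-\varepsilon}\Big\}.$$

**Proof:** Only the last inclusion needs an argument. Put $\kappa=(1-p)/(1-\varepsilon)\le1/4$ and suppose that $Q(z)>\kappa$. If one inequality has violation probability above $\kappa$, then $U_m(z)<p$. Otherwise, adding the inequalities one at a time, we find a subsystem with violation probability $Q_I\in(\kappa,2\kappa]$.

Passing to a subsystem does not increase $\Lambda_2$ or $\lambda$, and does not decrease $U_m$. Theorem 4.1 therefore gives $U_m(z)\le1-(1-\varepsilon)Q_I<p$. □

## 6 Lower Bounds on the Order

The first theorem adapts the polynomial method of Linial and Nisan (1990) to three prescribed distributions. Since $\Lambda_q\le r$, part (a) shows that the rate $\sqrt{\Lambda_q}$ in Theorem 3.1 is best possible. Part (b) shows the same for Theorem 4.1(a), up to logarithmic factors. Part (c) shows that the shift in Theorem 3.1 is necessary.

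**Theorem 6.1** *For all sufficiently large $r$ there are standardized vectors $\xi$ and thresholds $z$ of each of the following kinds.*

*(a) For any given $0<\kappa\le1/14$: $\xi$ is logconcave, $F(z-\mathbf 1)\ge1-7\kappa$, and $L_m(z)=0$ for $m\le\kappa\sqrt r/4$.*

*(b) $\xi$ is normal, $F(z)\ge0.99$, and $L_m(z)=0$ for $m\le C^{-1}\sqrt{r/\log r}$.*

*(c) $\xi$ is logconcave, $\lambda\le5$, $F(z)\ge1/2$, and $L_m(z)=0$ for $m\le C^{-1}r^{1/8}$.*

**Proof:** By linear programming duality, it suffices to show that $\mathbb Ef\ge1$ for every polynomial $f\ge1\{a\ne0\}$ of degree at most $m$. We may assume that $m\ge1$ and $f(0)<1$. Put $h=(f-f(0))/(1-f(0))$. This is a counter, and we must show that $\mathbb Eh\ge1$.

In each example the $a_i$ are conditionally independent with a common random success probability $w$. Then $\mathbb E[h\mid w]=wG(w)$, where $G$ is a polynomial of degree less than $m$. It is nonnegative on $[0,1]$, and $G(0)\ge r$.

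For any such $G$, the function $\tau(\phi)=G(\sin^2\phi)\cos^2\phi$ is a nonnegative cosine polynomial of degree at most $m$ in $2\phi$. Its complex Fourier coefficients are bounded by its mean, so $\max\tau$ is at most $2m+1$ times the mean. For $0\le v_0\le1/(6m)$ it follows that

$$\int_{v_0}^1G(v^2)\,dv\ge\int_{\arcsin v_0}^{\pi/2}\tau\,d\phi\ge\frac\pi2\Big(\frac1{2m+1}-v_0\Big)\max\tau\ge\frac r{4m}.\tag{6.1}$$

We describe the examples before standardization. In each, $\eta_0,\dots,\eta_r$ are independent.

(a) Take $2\eta_0+\eta_i$ with standard exponential variables, and the threshold $-2\log v_0$, where $v_0=\kappa/\sqrt r$. Then $w=\min(1,v^2)$, where $v=v_0e^{\eta_0}$ has density $v_0/v^2$ on $[v_0,\infty)$. Thus $Q\le\mathbb E\min(1,rv^2)\le2v_0\sqrt r$. Lowering the threshold by one standard deviation multiplies $v_0$ by $e^{\sqrt5/2}<7/2$. Finally, for $m\le\kappa\sqrt r/4$, (6.1) applies and gives $\mathbb Eh\ge v_0r/(4m)\ge1$.

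(b) Take $s\eta_0+\eta_i$ with standard normal variables, $s=\sqrt{\log r}$, and the threshold $4s$. Then $F\to1-\bar\Phi(4-\sqrt2)>0.99$. The density of $w$ at the point $\bar\Phi(x)$ is $\varphi(4-x/s)/(s\varphi(x))$.

This density is at least $1/(Cw\log r)$ on $[1/r,1)$. Indeed, for $0\le x\le\sqrt2s$ we have $\varphi(x)\le3sw$, and for $x<0$ we have $(4-x/s)^2\le32+x^2$. Using (6.1) with $v_0=1/(6m)\ge r^{-1/2}$, we get $\mathbb Eh\ge r/(Cm^2\log r)$.

(c) Take $\eta_0/\sqrt r+\eta_i$, with $\eta_0$ uniform on $[-1,1]$, the other variables uniform on $[0,1]$, and the threshold 1. The correlations equal $4/(r+4)$, so $\lambda\le5$. Also $w=\max(\eta_0,0)/\sqrt r$, so $F\ge1/2$. Applying (6.1) to $G(\cdot/\sqrt r)$ with $v_0=1/(6m)$ gives

$$\mathbb Eh=\frac1{\sqrt r}\int_0^1v^3G(v^2/\sqrt r)\,dv\ge\frac{\sqrt r}{Cm^4}.\qquad\square$$

Problem (2.1) uses only one value of each marginal distribution function. One might hope that the complete marginals of some fixed order would be enough for all correlation matrices. This is false even for normal distributions, and even if a large shift is allowed.

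**Theorem 6.2** *For every $m\ge2$ there are $r\le\exp(m^C)$, a standardized normal vector $\xi\in\mathbb R^r$, a point $z$, and a random vector $\xi'$ with the same $m$-dimensional marginal distributions as $\xi$, such that*

$$P(\xi\le z)\ge1-\frac1m,\qquad P(\xi'\le z+m\mathbf 1)\le\frac1m.$$

Non-Gaussian processes with Gaussian marginals of a given order were constructed by Föllmer, Wu and Yor (2000). Here the issue is how far the maximum can move, and how small the dimension can be.

**Proof:** By a *system* we mean a finite family of jointly normal variables, constants allowed. Its *value* $Y$ is their maximum. The system is *normalized* if $\mathbb EY=0$ and $\mathbb EY^2=1$. If $\operatorname{Var}Y>0$, this can be arranged by a common increasing affine map. A bounded random variable $h$ on the same probability space is *$m$-hidden* if its conditional expectation given any set of at most $m$ members of the system is zero.

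We combine independent systems in two ways.

- Their *union* has as its value the maximum of their values. If $h_1,h_2$ are $m$-hidden in two systems, then $h_1h_2$ is $(2m+1)$-hidden in the union. Indeed, one of the two systems supplies at most $m$ of any $2m+1$ members.
- Their *sum* consists of all sums of one member from each system, and its value is the sum of the values. Any $m$ of its members are determined by at most $m$ members of each summand. Hence an $m$-hidden variable of one summand, multiplied by a bounded function of the other summands, is $m$-hidden in the sum.

Call a normalized system *$m$-good* if $\mathbb EY^4\le4$ and some $m$-hidden $h$ satisfies

$$|h|\le1000,\qquad\|Y-h\|_2\le1/100.\tag{6.2}$$

A single standard normal variable is 0-good, with $h=1000\sin(Y/1000)$. Steps (1)–(3) turn an $m$-good system into a $(2m+1)$-good one. All parameters in these steps are absolute constants.

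(1) *Doubling the order.* Take the union of two independent copies. Let $g(x)=\mathbb E[Y;\,Y>x]\ge0$. We have $\int g=\mathbb EY^2=1$ and $\int_{|x|>4}g\le\mathbb E[Y^2;\,|Y|>4]\le1/4$. Writing the maximum as an integral of indicators gives

$$-\mathbb E[\max(Y_1,Y_2)Y_1Y_2]=\int g^2\ge\frac{(3/4)^2}8>0.07.$$

Since $\|\max(Y_1,Y_2)\|_2\le\sqrt2$ and $\|Y_1Y_2-h_1h_2\|_2\le0.0201$, the covariance of the maximum with $-h_1h_2$ is at least $0.04$. In particular, the variance of the maximum is bounded below.

Normalize the union, call its value $Y'$, and let $h'$ be the orthogonal projection of $Y'$ onto $h_1h_2$. Then $h'$ is $(2m+1)$-hidden, $|h'|\le C$ and $\mathbb EY'^4\le C$. The remainder $w=Y'-h'$ has mean zero and variance $\varrho\le\varrho_0$, for an absolute constant $\varrho_0<1$.

(2) *Reducing the remainder.* Let $\phi$ be the function $\max(x,t)$, centered and scaled to have variance 1 under the standard normal law. As $t\to\infty$, $\phi$ tends weakly to zero in the corresponding $L^2$ space. We can therefore fix $t$ so that its orthonormal Hermite coefficients satisfy $\sum_j\hat\phi_j^2\varrho_0^j\le10^{-6}$. Fix also a real trigonometric polynomial $\psi(x)=\sum_\theta c_\theta e^{\mathrm i\theta x}$ within $10^{-3}$ of $\phi$ in that space.

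Take $k$ independent copies of the system from step (1), and put $Z=k^{-1/2}\sum_lY_l'$. Then $\phi(Z)$ is the value of a system: form the scaled sum, adjoin the constant $t$, and apply an increasing affine map. Define the real multilinear polynomial

$$\Psi(y_1,\dots,y_k)=\sum_\theta c_\theta e^{-\theta^2/2}\prod_{l=1}^k\Big(1+\frac{\mathrm i\theta y_l}{\sqrt k}\Big).$$

As $k\to\infty$, uniformly over the systems under consideration,

$$\begin{gathered}\|\phi(Z)-\psi(Z)\|_2\le10^{-3}+o(1),\qquad\|\psi(Z)-\Psi(Y'_1,\dots,Y'_k)\|_2=o(1),\\ \|\Psi(w_1,\dots,w_k)\|_2\le2\cdot10^{-3}+o(1).\end{gathered}\tag{6.3}$$

The first relation follows from the central limit theorem and the bound on the fourth moments. The same argument shows that the mean and variance of $\phi(Z)$ tend to 0 and 1.

For the second relation, treat each $\theta$ separately and expand the square. Use independence, $\mathbb E|1+\mathrm i\theta Y'/\sqrt k|^2=1+\theta^2/k$, and

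$$\mathbb E\big[e^{-\mathrm i\theta Y'/\sqrt k}(1+\mathrm i\theta Y'/\sqrt k)\big]=1+\frac{\theta^2}{2k}+O(k^{-3/2}).$$

For the third, the products belonging to $\theta$ and $\theta'$ have inner product $(1+\theta\theta'\varrho/k)^k$. The squared norm therefore differs by $o(1)$ from $\mathbb E\psi(g_1)\psi(g_2)$, where $g_1,g_2$ are standard normal with correlation $\varrho$. This expectation equals $\sum_j\hat\psi_j^2\varrho^j\le(2\cdot10^{-3})^2$.

Fix a large $k$. Let $\tilde w_l$ be $w_l$ truncated at a large constant level, and put

$$h''=\Psi(\tilde w_1+h_1',\dots,\tilde w_k+h_k')-\Psi(\tilde w_1,\dots,\tilde w_k).$$

This difference telescopes into terms of the form $h'_l$ times a bounded function of the other copies. Hence $h''$ is $(2m+1)$-hidden and $|h''|\le C$. By multilinearity, independence and $\mathbb Ew^4\le C$, the effect of the truncation in $L^2$ tends to zero uniformly as its level grows. By (6.3), the normalized version $Y''$ of $\phi(Z)$ then satisfies $\|Y''-h''\|_2\le1/200$. Also $\mathbb EY''^4\le C$.

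(3) *Restoring the bounds.* Take the normalized sum of $n$ independent copies of the last system. Its value $Y'''$ has fourth moment at most $3+C/n\le4$ for large $n$. Put $x_l=h_l''/(1000\sqrt n)$ and

$$h'''=1000\sin\Big(\sum_l\arcsin x_l\Big)=1000\operatorname{Im}\prod_l\Big(\sqrt{1-x_l^2}+\mathrm ix_l\Big).$$

This is the addition of angles familiar from amplitude amplification. Each term in the expansion of the imaginary part is some $x_l$ times a bounded function of the other copies. Thus $h'''$ is $(2m+1)$-hidden, and $|h'''|\le1000$.

Let $H=n^{-1/2}\sum_lh_l''$. Then $\|Y'''-H\|_2\le1/200$, and $\|H^2\|_2\le2$ for large $n$. Moreover,

$$|h'''-H|\le H^2/1000+C/\sqrt n.$$

For a sufficiently large constant $n$, (6.2) follows. The new system is $(2m+1)$-good.

(4) *Iteration.* After $\ell$ cycles we have a $(2^\ell-1)$-good system. One cycle changes the number of members from $r$ to $((2r)^k+1)^n$, and multiplies their largest standard deviation by at most a constant. Hence the logarithm of the size and all the standard deviations are at most $C^\ell$.

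Change the probability measure by the density $1+h/1000$. This preserves all marginals of order $2^\ell-1$. Under the new measure the value has mean at least $\kappa=0.99/1000$ and second moment at most 2.

Now take the sum of $M$ independent copies, and add one further independent standard normal variable to all members. Changing the measure in every copy still preserves the marginals of order $2^\ell-1$. Before the change, the value has mean 0 and variance $M+1$. After the change, it has mean at least $\kappa M$ and variance at most $2M+1$. The members have standard deviations between 1 and $C^\ell\sqrt{M+1}$.

Take $M=C_1^\ell$ with a sufficiently large integer constant $C_1$. Then $\kappa M/3$ exceeds $2^\ell$ standard deviations of every member. By Chebyshev's inequality, the value exceeds $\kappa M/3$ with probability at most $2^{-\ell}$ before the change. After the change, it is at most $2\kappa M/3$ with probability at most $2^{-\ell}$.

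Standardize the members, and let $z$ correspond to the threshold $\kappa M/3$. The logarithm of the dimension is still at most $C^\ell$. Taking the least $\ell$ with $2^\ell-1\ge m$ proves the theorem. □

The exponent in Theorem 6.2 has not been optimized, and we do not know its best value. We also do not know whether the dependence on $1/\delta$ in Theorem 3.1(b) can be made polynomial.
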